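# Stochastic Gradient Langevin Dynamics Needs Exponential Time to Hit Third Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) hits first and second order stationary points in polynomial time (Zhang et al., 2017; Chen, Du and Tong, 2020). Other methods find third order stationary points in polynomial time as well. We show that the guarantee for SGLD stops at order two. We construct a smooth function on $\mathbb R^d$ with only two critical points, a nondegenerate global minimum and a saddle with a cubic descent direction. On this function, SGLD stays above the level of the saddle for exponentially many iterations under every constant or decreasing temperature. As a consequence, the optimal worst-case hitting time of third order stationary points at accuracy $r$ is $r^{-\Theta(d)}$ for such schedules. A second example covers arbitrary adaptive temperature schedules. It forces $\exp(\Omega(d^{2/3}))$ iterations at an accuracy that a deterministic method attains in polynomial time. Both lower bounds hold even with exact gradients.

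## 1 Introduction

Gradient methods are often run with injected Gaussian noise so that they do not stall at saddle points. The standard example is SGLD, which minimizes $F(x)=\mathbb E_\omega f(x,\omega)$ over $\mathbb R^d$ by iterating

$$X_{n+1}=X_n-\eta_{n+1}\nabla f(X_n,\omega_{n+1})+\delta_{n+1}\sqrt{\eta_{n+1}}\,\zeta_{n+1}.\tag{1.1}$$

The $\zeta_n$ are independent standard Gaussian vectors and $\eta_n$ is the step size. We call $\delta_n^2$ the temperature.

The mixing time of SGLD can be exponential in $d$, but stationary points are reached much sooner. Zhang et al. (2017) proved polynomial hitting time bounds. Chen, Du and Tong (2020, Theorems 3.3 and 4.3) gave direct proofs for first and second order stationary points that also allow decreasing step sizes.

A second order stationary point may still be a degenerate saddle. Anandkumar and Ge (2016) showed that third order local minima can be approximated in polynomial time, whereas the fourth order problem is NP-hard. Order three is therefore the one remaining level to which polynomial hitting times might extend. There is some reason to expect that they do. The Langevin diffusion leaves the saddle of $-z^3$ in time of order $\delta^{-2/3}$, and at orders one and two a polynomially small temperature suffices.

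We prove that the extension fails.

- **Cooling.** With a constant or decreasing temperature, a single cubic saddle can hold SGLD for a time exponential in $d$, although the objective has no spurious local minimum (Theorem 3.3). The best achievable hitting time at accuracy $r$ is $r^{-\Theta(d)}$ (Theorem 3.4).
- **Arbitrary schedules.** If the temperature may be raised and lowered adaptively, SGLD still needs $\exp(\Omega(d/K^{1/3}))$ iterations, where $K$ is the slack in the stationarity condition (Theorem 4.1).
- **Separation.** Slack $K=O(d)$ is attainable in polynomial time (Proposition 5.1). Both lower bounds therefore apply to tractable problems.

### 1.1 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $\|\nabla^jF(x)\|=\sup_{\|h\|=1}|\nabla^jF(x)[h,\dots,h]|$. The letters $c,C$ denote positive absolute constants. Points are written $x=(z,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and

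$$q=\|y\|^2,\qquad \hat q=\min\{q,1\}.$$

Fix a smooth function $\psi$ with $\psi(s)=s$ on $[0,1]$, $0\le\psi'\le1$, and $\psi$ constant on $[2,\infty)$. Then $\hat q\le\psi(q)\le2\hat q$.

Fix a sufficiently large absolute constant $L\ge10$. An *instance* is a function $F\in C^4(\mathbb R^d)$ and a starting point $X_0$ with

$$\sup_x\|\nabla^jF(x)\|\le L\quad(j=2,3,4),\qquad F(X_0)-\inf F\le L.$$

We take $f(\cdot,\omega)=F$. This is a special case of the usual noise assumptions, so lower bounds for it are lower bounds for SGLD.

A *schedule* chooses $\eta_{n+1}\in(0,1/L]$ and $\delta_{n+1}\ge0$ before $\zeta_{n+1}$ is drawn. It may use the whole past and full knowledge of $F$. We write $\mathbb E_n$ for expectation conditional on this information.

A schedule is *$R$-cooling* if $\delta_j^2\le R\delta_i^2$ for all $i<j$, and *cooling* if this holds with $R=1$. Cooling schedules include the constant temperature of Chen et al. (2020), simulated annealing, and perturbed gradient descent with noise $\eta_n\zeta_n$ and nonincreasing steps.

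**Definition 1.1 (Approximate stationary points of order $p$).** For $0<r\le1$ and $K\ge1$, let

$$\mathcal R_p(r,K)=\{x:\ F(x+h)\ge F(x)-Kr^{p+1}\ \text{ for all }\|h\|\le r\},$$

and let $\tau_p=\inf\{n:X_n\in\mathcal R_p(r,K)\}$.

Up to the Taylor remainder, this bounds the decrease of the degree $p$ Taylor polynomial over a ball, the measure used by Cartis et al. (2018). It extends the usual notions. A point with $\|\nabla F\|\le r$ lies in $\mathcal R_1(r,L)$. A point with $\|\nabla F\|\le r^2$ and $\nabla^2F\succeq-rI$ lies in $\mathcal R_2(r,L)$. Since $\mathcal R_{p+1}\subseteq\mathcal R_p$, lower bounds for $\tau_3$ apply to all higher orders.

### 1.2 Organization

Section 2 reviews earlier work. Section 3 treats cooling schedules and Section 4 treats arbitrary ones. Section 5 gives the polynomial time comparison, and Section 6 lists what remains open. Theorem 3.3 is proved in the main text, and the remaining technical proofs are in the appendices.

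## 2 Related Works

For second order stationary points, noise is known to help. Gradient descent can take exponential time to pass strict saddles (Du et al., 2017), while noisy variants take polynomial time (Zhang et al., 2017; Fang et al., 2019; Chen et al., 2020). In our notation, the result of Jin et al. (2021) gives $\tau_2=\tilde O(r^{-4})$ with a constant schedule. They list higher order saddles among their open directions. The lower bounds of Drori and Shamir (2020) on the time for SGD to visit a stationary point are polynomial.

The closest lower bounds come from entropic barriers. Ben Arous et al. (2020) use free energy wells to prove that Langevin dynamics is slow for tensor PCA. Their dynamics runs on a sphere at a fixed temperature, and the well disappears once the signal is polynomially strong. We use the same general mechanism. The new point in Section 3 is a barrier at a third order saddle whose height scales with the temperature, so that cooling never removes it.

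More recently, Furman et al. (2026) discuss how high order degenerate saddles can slow SGD on landscapes without bad local minima. Ozgul et al. (2026) show that learning rate decay can give exponential speedups in global optimization, so a lower bound for constant schedules alone would not settle our question. We know of no earlier superpolynomial lower bound for Langevin dynamics to reach third order stationary points.

The algorithm in Section 5 follows Anandkumar and Ge (2016). We replace their random search direction by a standard $O(\sqrt d)$ approximation for cubic forms (He et al., 2010; see also Khot and Naor, 2008).

## 3 Hitting Time to Third Order Stationary Points under Cooling

For $R\ge8$, put $\beta=(3R)^{-6}$ and define

$$F(z,y)=\int_0^z\psi(s^2)\big(s-\tfrac12\big)\,ds+\frac12\psi(z^2)\psi(q)+\frac\beta2\int_0^q\psi(s)^2\,ds.\tag{3.1}$$

The cutoff only controls growth at infinity. For $|z|,\|y\|\le1$,

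$$F(z,y)=\frac{z^4}4-\frac{z^3}6+\frac12z^2\|y\|^2+\frac\beta6\|y\|^6.$$

### 3.1 Warm Up: A Continuous Time Heuristic

Consider $dX_t=-\nabla F(X_t)\,dt+\delta\,dW_t$ with $z$ near zero. The drift of $q$ is about $m\delta^2-2\beta q^3$, so $q$ settles where $q^3\approx m\delta^2/(2\beta)$.

For fixed $q$, the coordinate $z$ sees the potential $qz^2/2-z^3/6$. This has a barrier of height $2q^3/3$. The ratio of the barrier to the temperature is thus proportional to $d$ and independent of $\delta$.

The sixth power matters here. With $\|y\|^4$ in its place, the barrier would have order $(d\delta^2)^{3/2}$, and a polynomially small temperature would make it negligible. The terms that create the barrier have degrees four and six, so a third order method at the origin does not see them.

### 3.2 Discrete Time SGLD Analysis

We will confine the iterates to

$$\mathcal T=\{(z,y):\ y\ne0,\ |z|\le q/8\}.$$

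**Lemma 3.1 (Landscape).** The function (3.1) has the following properties.

(a) Its derivatives of orders 2, 3 and 4 are bounded by an absolute constant.

(b) Its only critical points are the origin and the global minimizer $x^*=(1/2,0)$. At the origin, $F=0$, $\nabla^2F=0$ and $\partial_z^3F=-1$. At $x^*$, $F=-1/192$ and $\nabla^2F=I/4$.

(c) If $r\le10^{-14}\beta^2/K^2$, every point of $\mathcal R_3(r,K)$ is within $\sqrt r$ of $x^*$.

(d) On $\mathcal T$ we have $F>0$ and $\|x-x^*\|\ge3/8$. Moreover, $\nabla F=(Bz,Ay)$ there, with scalars satisfying

$$\hat q/2\le B\le5,\qquad 0\le A\le z^2\mathbf 1_{\{q\le2\}}+4\beta\hat q^2\le\hat q/8.\tag{3.2}$$

The next lemma controls a Gaussian step of any size. Write $[V]_k=(\mathbb E|V|^k)^{1/k}$.

**Lemma 3.2 (Gaussian step).** Let $1\le k\le m/200$, $s\ge0$, and $(z',y')=(z,y)+\sqrt s\,\zeta$. Then

$$[z'^2]_k\le z^2+2ks,\qquad \big[\|y'\|^{-2}\big]_{2k}\le\big(\|y\|^2+ms/2\big)^{-1}.$$

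**Theorem 3.3.** Let $d\ge201$ and $R\ge8$. Run SGLD on (3.1) with any $R$-cooling schedule, from any $X_0=(z_0,y_0)$ with $\|y_0\|\ge\max\{5R,|z_0|\}$. Then for every $N$,

$$\mathbb P(X_n\notin\mathcal T\text{ for some }n\le N)\le2(N+1)\,(4/R)^{(d-1)/200}.$$

The same bound holds for $\mathbb P(\tau_3\le N)$ whenever $r\le10^{-14}\beta^2/K^2$.

The first conclusion does not depend on how approximate stationarity is defined. For exponentially long, the iterates neither descend below the saddle nor approach the only third order local minimum. The starting condition holds for most points of any sufficiently large ball centered at the origin.

*Proof.* Put $k=m/200$ and track

$$v=\frac{z^2}{q^2},\qquad u=\frac1q+24v.$$

The set $\mathcal T$ is $\{v\le1/64\}$. We include $v$ in $u$ because the coupling $z^2q$ can shrink $q$ only by shrinking $z^2$ as well. This is the balancing property familiar from homogeneous models (Du et al., 2018).

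Fix an iteration with $X_n=(z,y)\in\mathcal T$. Write $\eta=\eta_{n+1}$, $\theta=\theta_{n+1}:=m\delta_{n+1}^2/2$ and $t=\eta\theta$. Bars denote values after the gradient step, and primes denote values after the noise is added. All norms $[\cdot]_k$ are taken with respect to $\mathbb E_n$.

**The gradient step.** We have $\bar z=(1-\eta B)z$ and $\bar q=(1-\eta A)^2q$. By (3.2), $\eta B\le1/2$, $\eta A\le1/80$ and $4A\le B$. Hence $0.97q\le\bar q\le q$ and $(1-\eta A)^4\ge1-\eta B$, so

$$\bar v\le(1-\eta B)v.\tag{3.3}$$

Using $z^2/q=qv$ and $q\mathbf 1_{\{q\le2\}}\le4B$, we also get

$$\frac1{\bar q}\le\frac{1+3\eta A}{q}\le\frac1q+12\eta Bv+\frac{12\eta\beta\hat q^2}{q}.$$

Together with (3.3), this gives

$$\bar u\le u-6\eta\hat qv+12\eta\beta\hat q^2/q.\tag{3.4}$$

**The noise step.** Apply Lemma 3.2 with $s=2t/m$. Since $z'$ and $y'$ are conditionally independent,

$$[v']_k\le\frac{\bar z^2+t/50}{(\bar q+t)^2}.\tag{3.5}$$

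By Minkowski's inequality,

$$[u']_k\le\frac1{\bar q+t}+\frac{t/2}{(\bar q+t)^2}+24\bar v\le\frac1{\bar q+t/2}+24\bar v=\bar u-\frac t{\bar q(2\bar q+t)}.$$

Using $\bar q\le q$ and (3.4), we obtain

$$[u']_k\le u+\frac1q\Big(12\eta\beta\hat q^2-6\eta\hat q\,qv-\frac t{2q+t}\Big).\tag{3.6}$$

**Control of $u$.** Define

$$\ell_0=1,\qquad \ell_n=\min\{1,\theta_1^{1/3},\dots,\theta_n^{1/3}\},\qquad U_n=\ell_nu(X_n).$$

We claim that

$$[U_{n+1}]_k\le\max\{U_n,R^{-2}\}.\tag{3.7}$$

If the parenthesis in (3.6) is nonpositive, this follows from $\ell_{n+1}\le\ell_n$.

Suppose it is positive. Then $qv<2\beta$, so $[u']_k\le2/q$. Also $t/(2q+t)<12\eta\beta\hat q^2<1/2$. This forces $t<2q$, and then $t/(4q)<12\eta\beta q^2$, that is, $\theta<48\beta q^3$. Therefore

$$[U_{n+1}]_k\le2\theta^{1/3}/q\le2(48\beta)^{1/3}\le R^{-2}.$$

**Control of $v$.** Assume also that $U_n\le1/R$, so that $q\ge R\ell_n$. We claim that

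$$[v']_k\le\max\{v,1/(16R)\}.\tag{3.8}$$

If $\ell_n=1$, then $q\ge R$, and (3.5) gives

$$[v']_k\le\frac{\bar v\bar q^2+t/50}{\bar q^2+2\bar qt}\le\max\Big\{\bar v,\frac1{100\bar q}\Big\},$$

which implies (3.8).

If $\ell_n<1$, the $R$-cooling property gives $\theta\le R\ell_n^3$. Also $\hat q\ge\ell_n$, so $\hat qq^2\ge R^2\ell_n^3\ge R\theta$. By (3.3) and (3.5),

$$[v']_k\le(1-\eta B)v+\eta B\,\frac{\theta}{50B\bar q^2},\qquad \frac{\theta}{50B\bar q^2}\le\frac{\theta}{16\hat qq^2}\le\frac1{16R}.$$

This proves (3.8).

**Conclusion.** Let $W_n=(RU_n)^k+(64v(X_n))^k$, and let $\sigma$ be the first time that $W_n>1$. Before $\sigma$ we have $X_n\in\mathcal T$ and $U_n\le1/R$. So (3.7) and (3.8) give

$$\mathbb E_nW_{n+1}\le W_n+2(4/R)^k\qquad\text{on }\{n<\sigma\}.$$

The starting condition gives $u(X_0)\le25/\|y_0\|^2\le R^{-2}$, and hence $W_0\le2(4/R)^k$. Thus

$$\mathbb P(\sigma\le N)\le\mathbb EW_{\sigma\wedge N}\le2(N+1)(4/R)^k.$$

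The claim about $\tau_3$ follows from Lemma 3.1(c) and (d). ∎

### 3.3 A Matching Upper Bound

Let $N^*(d,r,K)$ be the least $N$ for which some cooling schedule achieves $\mathbb P(\tau_3\le N)\ge1/2$ on every instance.

**Theorem 3.4.** There are absolute constants $c,C>0$ such that, for $d\ge201$, $K\ge1$ and $r\le c\min\{d^{-1},K^{-4}\}$,

$$r^{-cd}\le N^*(d,r,K)\le r^{-Cd}.$$

The upper bound is attained by a constant step size and temperature that depend only on $d$ and $r$.

The exponent of $1/r$ is thus bounded at orders one and two, and linear in the dimension at order three. The proof is in Appendix A.3.

## 4 Hitting Time under Arbitrary Schedules

For the function (3.1), some limit on reheating is needed. A kick of size $\sigma\ll1/d$ per coordinate from the origin lands in $\{0<z\le1/4,\ q\le z/8\}$ with constant probability. In that region each gradient step decreases $q$ and increases $z$ by at least $\eta z^2/8$. We now give an example that withstands kicks of every size.

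### 4.1 Warm Up: An Invariant Cone

Write $\rho=\|x\|$ and consider

$$\frac\mu2\rho^2+\frac14\rho^4+\gamma(3b^2z\rho^2-z^3).\tag{4.1}$$

Isotropic noise of any size tends to keep $z/\rho$ of order $d^{-1/2}$. The gradient flow does not increase $z/\rho$ while this ratio lies in $[0,b]$. Leaving the cone should therefore take time $e^{\Omega(db^2)}$.

Inside the cone, the cubic term has negative values of order $\gamma b^3\rho^3$. To prevent new critical points we need $\mu$ of order at least $\gamma^2b^6$. For the origin to violate Definition 1.1, we need $\gamma^2/\mu$ of order at least $K$. This suggests taking $b$ of order $K^{-1/6}$.

### 4.2 The Lower Bound

**Theorem 4.1.** Let $1\le K\le((d-1)/400)^3$ and $0<r\le1/(240K)$. There is an instance on which every schedule satisfies

$$\mathbb P(\tau_3\le N)\le N\exp\Big(-\frac{d-1}{400K^{1/3}}\Big)\qquad\text{for all }N.$$

A polynomial number of iterations therefore requires slack $K=\Omega((d/\log d)^3)$, however the temperature is controlled.

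In contrast with Section 3, the origin is here a shallow strict local minimum. It lies outside $\mathcal R_3(r,K)$ because its cubic Taylor polynomial reveals a sufficiently lower point within distance $r$. The proof is in Appendix B.

## 5 Comparison with a Polynomial Time Method

**Proposition 5.1.** Let $K\ge2^{16}Ld$ and $0<r\le1$. A deterministic algorithm that uses $F$ and its first three derivatives finds a point of $\mathcal R_3(r,K)$ on every instance in $O(r^{-6})$ rounds. Each round uses $\mathrm{poly}(d,\log(2/r))$ evaluations, arithmetic operations and eigendecompositions.

The proof is in Appendix C. Combining it with Theorem 3.3 for $R=8$ and with Theorem 4.1 gives the following.

**Corollary 5.2.** Let $K=2^{16}Ld$ and $r=c/d^2$ with $c$ small enough. A point of $\mathcal R_3(r,K)$ can be found in $\mathrm{poly}(d)$ time on every instance. To hit this set with probability $1/2$ in the worst case, SGLD needs $2^{\Omega(d)}$ iterations with a cooling schedule and $2^{\Omega(d^{2/3})}$ iterations with an arbitrary schedule.

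## 6 Conclusion and Discussions

The polynomial hitting time bounds for SGLD cannot be extended beyond order two. At a third order saddle, the noise in the other coordinates can create a barrier across the descent direction, and lowering the temperature lowers that barrier only in proportion.

For cooling schedules, Theorem 3.4 determines the hitting time up to a constant in the exponent, which we have not optimized. For unrestricted reheating we have no matching upper bound. In particular, we do not know whether some schedule achieves polynomial time with slack $K$ equal to a power of $d$ larger than three. Our proofs use isotropic noise and steps of size at most $1/L$, and they do not cover preconditioning or momentum.

## Appendix A. Technical Proofs for Section 3

### A.1 Proof of Lemma 3.1

(a) Since $F$ depends only on $z$ and $\|y\|$, its restriction to a line equals a line restriction of the same function in dimension three. The derivative bounds therefore do not depend on $d$. The first and third terms of (3.1) are quadratic outside bounded sets of their own variables. The middle term is a product of two functions whose values and derivatives are bounded. Since $\beta\le1$, the bounds are absolute.

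(b) We have

$$\partial_zF=\psi(z^2)(z-\tfrac12)+z\psi'(z^2)\psi(q),$$

$$\nabla_yF=Ay,\qquad A=\psi(z^2)\psi'(q)+\beta\psi(q)^2.$$

Since $A>0$ for $y\ne0$, a critical point has $y=0$ and then $z\in\{0,1/2\}$. The stated values follow from the polynomial form. As $F\to\infty$ at infinity, $x^*$ is the global minimizer.

(c) Let $x\in\mathcal R_3(r,K)$. Suppose $q>r/100$, and move $y$ a distance $r$ toward zero. Along this segment $\|y\|\ge\sqrt r/20$, so $\|\nabla_yF\|\ge\beta(\sqrt r/20)^5$. The value drops by at least $\beta r^{7/2}/20^5>Kr^4$, a contradiction. Hence $q\le r/100$.

Put $\hat z=\min\{|z|,1\}$. The second term of $\partial_zF$ is at most $2\hat zq$ in absolute value. For $z\le1/4$, it follows that

$$\partial_zF\le-\hat z^2/4+2\hat zq\le-\hat z^2/8+8q^2.$$

The integral of $\hat z^2$ over any interval of length $r$ is at least $r^3/12$. So if $z\le1/5$, increasing $z$ by $r$ lowers $F$ by at least $r^3/96-8q^2r>Kr^4$.

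If $z>1/5$ and $|z-1/2|>2r$, a step of length $r$ toward $1/2$ lowers $F$ by at least $r(r/25-2q)\ge r^2/50>Kr^4$. Thus $|z-1/2|\le2r$, which proves (c).

(d) For $|z|\le1$ we have $B=z^2-z/2+\psi(q)$, and $|z|\le\hat q$ on $\mathcal T$. For $|z|>1$ we have

$$B=\psi(z^2)\Big(1-\frac1{2z}\Big)+\psi'(z^2)\psi(q)\in[1/2,5].$$

In both cases $\hat q/2\le B\le5$.

The first upper bound on $A$ follows from its formula. The second follows from $z^2\mathbf 1_{\{q\le2\}}\le\hat q/16$ and $4\beta\le1/16$.

Since $B>0$ on $\mathcal T$, we have $F(z,y)\ge F(0,y)>0$ there. Finally, a point of $\mathcal T$ has either $\|y\|>1$ or $z\le1/8$, which gives the distance bound. ∎

### A.2 Proof of Lemma 3.2

For $a>0$, differentiation gives

$$\tfrac12\partial_z^2(z^2+a)^k\le2k^2(z^2+a)^{k-1},$$

$$\tfrac12\Delta_y(q+a)^{-2k}\le-2k(m-4k-2)(q+a)^{-2k-1}\le-km\,(q+a)^{-2k-1}.$$

Let $(z_\tau,y_\tau)$ be a Brownian motion started at $(z,y)$. By Itô's formula, both

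$$\big(z_\tau^2+2k(s-\tau)\big)^k\quad\text{and}\quad\big(\|y_\tau\|^2+m(s-\tau)/2\big)^{-2k}$$

are nonnegative local supermartingales on $[0,s)$. Fatou's lemma gives the two claims. The first is also a standard consequence of Gaussian hypercontractivity. ∎

### A.3 Proof of Theorem 3.4

**Lower bound.** Choose $R$ so that $r=10^{-14}(3R)^{-12}K^{-2}$. Since $K^2r\le\sqrt r$, we have $R/4\ge r^{-1/25}\ge2$ when $c$ is small. The function (3.1) with $z_0=0$ and $\|y_0\|=5R$ is an instance. Theorem 3.3 then gives

$$N^*\ge\tfrac14r^{-(d-1)/5000}-1\ge r^{-cd}.$$

**Upper bound.** We use a path argument of the type in Holley and Stroock (1988), followed by the discretization argument of Dalalyan (2017).

Normalize $X_0=0$ and $\inf F=0$, so that $\|\nabla F\|^2\le2LF$. Let $\mathcal R=\mathcal R_3(r,K)$ and $\pi(dx)=e^{-F(x)}dx$. This measure may be infinite. Set

$$M=r^{-3},\qquad S=\lceil r^{-12d}\rceil,\qquad \eta_n=\eta=S^{-4},\qquad \delta_n=\sqrt2.$$

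*Step 1: a Poincaré inequality.* Start at any $x$ with $F(x)\le M$. As long as some step of length at most $r$ lowers $F$ by more than $r^4/2$, take it. This produces a polygonal path $\chi$ of length $l\le2r^{-6}$, ending at a point $\tilde x$. Along it, $F\le F(x)+1$.

Shifting $\tilde x$ by at most $r^4$ changes $F(\tilde x+h)-F(\tilde x)$ by at most $Lr^5$ for $\|h\|\le r$. Hence the ball $\mathbb B(\tilde x,r^4)$ lies in $\mathcal R$. The gradient bound also shows that shifting a point of $\chi$ by at most $r^4$ changes $F$ by at most one.

Parametrize $\chi$ by arc length. For smooth $g$ and $\|w\|\le r^4$,

$$g(x+w)^2\le2g(\tilde x+w)^2+2l\int_0^l\|\nabla g(\chi(s)+w)\|^2\,ds.$$

The density of $\pi$ at $x+w$ is at most $e^3$ times its density at any $\chi(s)+w$. Integrating over $w$ gives

$$\int_{\mathbb B(x,r^4)}g^2\,d\pi\le Cr^{-12}\int_{\mathbb B(x,3r^{-6})}\big(\|\nabla g\|^2+\mathbf 1_{\mathcal R}\,g^2\big)\,d\pi.$$

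Sum this over a maximal $r^4$-separated subset of $\{F\le M\}$. The large balls overlap at most $(7r^{-10})^d$ times. With $\Lambda=r^{-11d}$, we obtain

$$\int_{\{F\le M\}}g^2\,d\pi\le\Lambda\Big(\int\|\nabla g\|^2\,d\pi+\int_{\mathcal R}g^2\,d\pi\Big).\tag{A.1}$$

By approximation, this holds for all $g\in H^1(\pi)$.

*Step 2: the killed diffusion.* Let $dY_s=-\nabla F(Y_s)\,ds+\sqrt2\,dW_s$, where $Y_0$ has the law of $X_1$. Its semigroup $P_s$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\int\|\nabla g\|^2d\pi$. Put

$$\Omega=\{F\le M,\ \|x\|\le S^3\}\setminus\mathcal R.$$

For $\phi\in L^2(\pi)$ vanishing outside $\Omega$, let $g=P_{\eta/2}\phi$ and $\mathcal D=\langle\phi,(I-P_\eta)\phi\rangle_\pi$. The spectral theorem gives

$$\int\|\nabla g\|^2\,d\pi\le\mathcal D/\eta,\qquad \|\phi-g\|_\pi^2\le\mathcal D.$$

Since $\phi$ vanishes on $\mathcal R$, inequality (A.1) yields

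$$\|\phi\|_\pi^2\le2\mathcal D+2\Lambda(\mathcal D/\eta+\mathcal D)\le6\Lambda\mathcal D/\eta.$$

Thus the positive semidefinite operator $\mathbf 1_\Omega P_\eta\mathbf 1_\Omega$ has norm at most $1-\eta/(6\Lambda)$.

Because $F(x)\le C(1+\|x\|^2)$, the Gaussian law of $Y_0$ is at most $S^{4d}\pi$. By invariance of $\pi$, so is the law of every $Y_s$. Also $\pi(\Omega)\le(2S^3)^d$. For the times $j\eta$ with $0\le j\le S^5$, we therefore have

$$\mathbb P(\text{all }Y_{j\eta}\in\Omega)\le S^{4d}(2S^3)^de^{-S/(6\Lambda)},$$

$$\mathbb P\big(\text{some }Y_{j\eta}\in\{F>M,\ \|x\|\le S^3\}\big)\le(S^5+1)S^{4d}(2S^3)^de^{-M}.$$

Both prefactors are $\exp(O(d^2\log(1/r)))$. Since $r\le c/d$, both probabilities are below $1/10$.

Itô's formula gives $\mathbb EF(Y_s)\le CdS$, and hence $\mathbb E\|\nabla F(Y_s)\|^2\le CdS$, for $s\le S$. So $\mathbb E\sup_{s\le S}\|Y_s\|\le S^2$, and $Y$ leaves $\mathbb B(0,S^3)$ by time $S$ with probability at most $1/S$. Altogether, some $Y_{j\eta}$ lies in $\mathcal R$ with probability at least $7/10$.

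*Step 3: discretization.* By Girsanov's theorem, the relative entropy of $(Y_{j\eta})_{j\le S^5}$ with respect to $(X_{j+1})_{j\le S^5}$ is at most

$$\frac14\int_0^S\mathbb E\big\|\nabla F(Y_s)-\nabla F(Y_{\eta\lfloor s/\eta\rfloor})\big\|^2ds\le CS(\eta^2dS+d\eta)=O(dS^{-3}).$$

Pinsker's inequality now gives $\mathbb P(\tau_3\le S^5+1)\ge1/2$. Finally, $S^5+1\le r^{-61d}$. ∎

## Appendix B. Proof of Theorem 4.1

Set

$$\mu=100Kr^2,\qquad \gamma=240Kr,\qquad b=K^{-1/6}/6,\qquad P(w)=3b^2w-w^3.$$

Take $X_0=0$ and

$$F(x)=\frac\mu2\rho^2+\frac12\int_0^{\rho^2}\psi(s)\,ds+\gamma\,\psi(\rho^2)^{3/2}P(z/\rho).$$

In the unit ball this is the polynomial (4.1). Outside it, $z/\rho$ has bounded derivatives. Since $\mu,\gamma\le1$, this is an instance, and we may take $L$ large enough that $\|\nabla^2F\|\le L/2$. Let

$$\mathcal C=\{z\le b\|y\|\}.$$

*Step 1: $\mathcal C$ contains no point of $\mathcal R_3(r,K)$.* On $\mathcal C\setminus\{0\}$ we have $z/\rho\le b$, and so $P(z/\rho)\ge-2b^3$. Since $6\gamma b^3\le\sqrt\mu$, the radial derivative satisfies

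$$\partial_\rho F\ge\rho\Big(\mu+\psi(\rho^2)-6\gamma b^3\sqrt{\psi(\rho^2)}\Big)\ge\mu\rho/2.$$

In particular, $F\ge0$ on $\mathcal C$. Moving toward the origin by $\min\{\rho,r\}$ lowers $F$ by at least $\mu\min\{\rho,r\}^2/4$. This exceeds $Kr^4$ when $\rho>r/5$.

When $\rho\le r/5$, the point $(r/2,0)$ is within distance $r$, and

$$F(r/2,0)=\frac{\mu r^2}8+\frac{r^4}{64}-\frac{\gamma(1-3b^2)r^3}8<-Kr^4.$$

*Step 2: the gradient step.* Define $v=z^2/q$ if $z>0$, and $v=0$ otherwise. Then $\mathcal C=\{v\le b^2\}$. We show that a gradient step from $\mathcal C$ gives $\bar v\le v$.

For $x\ne0$, the gradient has the form

$$\nabla F=\alpha x+\lambda e_1,\qquad \lambda=\gamma\,\psi(\rho^2)^{3/2}P'(z/\rho)/\rho,$$

with $\alpha$ a scalar. Here $\lambda\ge0$ when $|z|/\rho\le b$.

Suppose $z>0$, so that $y\ne0$. By symmetry $\nabla_yF(z,0)=0$, which gives $|\alpha|\le L/2$. Hence $\bar y=(1-\eta\alpha)y$ and $\bar z\le(1-\eta\alpha)z$, with $1-\eta\alpha>0$. Thus $\bar v\le v$.

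Suppose $z\le0$. Since $\partial_zF(0,y)\ge0$, we have $\bar z\le z+\eta L|z|\le0$. Thus $\bar v=0$.

*Step 3: the noise step.* Put $k=m/(400K^{1/3})$, which lies in $[1,m/200]$. For $s=\delta_{n+1}^2\eta_{n+1}>0$, Lemma 3.2 and independence give

$$[v']_k\le\frac{\max\{\bar z,0\}^2+2ks}{\bar q+ms/2}\le\max\{v,4k/m\}.$$

The final bound also holds when $s=0$. So, while $X_n\in\mathcal C$,

$$\mathbb E_nv(X_{n+1})^k\le v(X_n)^k+(4k/m)^k.$$

Stop at the first exit from $\mathcal C$ and use $v(X_0)=0$. Markov's inequality gives

$$\mathbb P(\tau_3\le N)\le N\Big(\frac{4k}{mb^2}\Big)^k=N(0.36)^k\le Ne^{-k}.\qquad∎$$

## Appendix C. Proof of Proposition 5.1

At each point $x$ we build a list of candidate steps. We show that if $x\notin\mathcal R_3(r,K)$, some candidate lowers $F$ by at least $r^6/(3L^2)$. The algorithm takes such a step when the list contains one, and stops otherwise. It therefore stops in $\mathcal R_3(r,K)$ within $O(r^{-6})$ rounds.

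Write $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $T(h)=\nabla^3F(x)[h,h,h]/6$.

If $\|g\|>r^3$, the step $-g/L$ suffices. If $H$ has a unit eigenvector $e$ with eigenvalue below $-r^2$, one of the steps $\pm r^2e/L$ suffices.

Otherwise $H_1=H+r^2I\succeq0$. If $x\notin\mathcal R_3(r,K)$, Taylor's theorem gives an $h$ with $\|h\|\le r$ and

$$\tfrac12h^\top H_1h+T(h)\le-\big(K-\tfrac L{24}-\tfrac32\big)r^4\le-Kr^4/2.$$

The algorithm tries every power of two $E\in[Kr^4/4,Lr^3]$. One of these satisfies $E\le|T(h)|<2E$. For this value, set

$$Q=H_1/E+I/r^2,\qquad \tilde T(u)=T(Q^{-1/2}u).$$

Since $h^\top Qh\le5$, the maximum of $|\tilde T|$ on the unit sphere is at least $E/12$.

Let $\mathcal B$ be the symmetric trilinear form of $\tilde T$. For some coordinate vector $e_i$, the matrix $\mathcal B(e_i,\cdot,\cdot)$ has spectral norm at least $E/(12\sqrt d)$. Let $w$ be a unit eigenvector attaining this norm. The identity

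$$6\mathcal B(e_i,w,w)=\tilde T(e_i+w)+\tilde T(e_i-w)-2\tilde T(e_i)$$

shows that one of the vectors

$$u\in\{\pm(e_i+w)/2,\ \pm(e_i-w)/2,\ \pm e_i/2\}$$

satisfies $\|u\|\le1$ and $\tilde T(u)\le-E/(64\sqrt d)$.

Put $\kappa=128\sqrt d$, and include $h'=\kappa Q^{-1/2}u$ in the list for all these choices of $E$, $i$ and $u$. For the successful choice,

$$\|h'\|\le\kappa r,\qquad h'^\top Hh'\le\kappa^2E,\qquad T(h')\le-2\kappa^2E.$$

Since $E\ge Kr^4/4\ge L\kappa^2r^4$, Taylor's theorem gives

$$F(x+h')-F(x)\le\kappa r^4+\tfrac12\kappa^2E-2\kappa^2E+\tfrac L{24}\kappa^4r^4\le-\tfrac12\kappa^2E\le-r^4.\qquad∎$$

## References

A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.

G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 2020.

C. Cartis, N. I. M. Gould and Ph. L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization. *Foundations of Computational Mathematics*, 2018.

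X. Chen, S. S. Du and X. T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. *JMLR*, 2020. arXiv:1904.13016.

A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society, Series B*, 2017.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

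S. He, Z. Li and S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. *Mathematical Programming*, 2010.

R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 1988.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021.

S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 2008.

G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.

Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
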